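# Async-parallel primal-dual coordinate updates: arbitrary proximal parameters and order-optimal step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the two async-parallel coordinate update algorithms that Peng, Wu, Xu, Yan and Yin built on the Condat–Vũ operator. Their convergence theorem requires this operator to be nonexpansive in a special metric. Its step size shrinks with the condition number of the metric, and with $\tau/\sqrt n$, where $\tau$ bounds the delays and $n$ counts the blocks.

We prove that the same algorithms, in the same delay model, converge almost surely for *all* positive proximal parameters, even when the metric is indefinite. With uniform sampling and a separable dual function, the admissible step size has order $1/(\ell+\tau L/n)$. Here $\ell$ is a coordinate-wise smoothness constant and $L$ is its global counterpart. No condition number appears. Examples that diverge almost surely show that this order is optimal in $\ell$, $L$, $\tau$ and $n$ jointly.

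## 1. Introduction

This paper studies asynchronous coordinate updates for the convex problem

$$\operatorname*{minimize}_{x\in\mathbb H}\ f(x)+g(x)+h(Ax),\tag{1}$$

where $f$ is smooth and $A:\mathbb H\to\mathbb G$ is linear. Given *proximal parameters* $\eta,\gamma>0$, the Condat–Vũ operator [10, 21] sends $z=(x,s)$ to $\mathcal T_{\rm CV}z=(\tilde x,\tilde s)$, where

$$\tilde s=\mathbf{prox}_{\gamma h^*}(s+\gamma Ax),\qquad \tilde x=\mathbf{prox}_{\eta g}\big(x-\eta(\nabla f(x)+A^\top(2\tilde s-s))\big).\tag{2}$$

In the algorithms of Peng, Wu, Xu, Yan and Yin [19], an agent draws one of $n$ blocks of $z$, with probabilities $q_1,\dots,q_n$. It then updates that block with step size $\eta_k$, using information that is at most $\tau$ updates old. Their convergence result [19, Theorems 1 and 2] assumes that

$$M=\begin{bmatrix}\eta^{-1}I&A^\top\\ A&\gamma^{-1}I\end{bmatrix}$$

is positive definite and that $\mathcal T_{\rm CV}$ is nonexpansive in the $M$-norm. It gives almost sure convergence when

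$$0<\eta_{\min}\le\eta_k\le\eta_{\max}<\frac{nq_{\min}}{\kappa+2\tau\sqrt{\kappa q_{\min}}},\tag{3}$$

where $\kappa$ is the condition number of $M$.

This result has three limitations. First, $\eta$ and $\gamma$ are restricted by global constants such as $\|A\|$, although only one block moves at a time. Second, the bound (3) tends to zero as $\eta\gamma\|A\|^2\to1$, where the full update is usually run. Third, with uniform sampling, the step size stays of order one only for $\tau=O(\sqrt n)$. We remove all three.

After a review of earlier work, §2 states the convergence theorem and §3 states matching lower bounds. The proofs are in the appendices. All spaces are finite-dimensional and Euclidean, as in [19].

### 1.1 Related Literature

**Full-update literature.** The usual condition for (2) is $\eta(\beta/2+\gamma\|A\|^2)<1$, where $\beta$ is the Lipschitz constant of $\nabla f$ [10]. For $f=0$, convergence extends to $\eta\gamma\|A\|^2<4/3$. See [2], which uses a Lyapunov function containing function values.

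**Sequential-update literature.** The closest result without delays is due to Fercoq and Bianchi [11]. It covers Algorithm 2 below with uniform sampling, $\eta_k=1$, and weights $1/m_j$, where $m_j$ counts the nonzero blocks in row $j$ of $A$. It needs no separability. With coordinate-wise Lipschitz constants $\beta_i$, its condition is

$$\eta\Big(\beta_i+\gamma\Big\|\sum_j(2m_j-1)A_{j,i}^\top A_{j,i}\Big\|\Big)<1\quad\text{for all }i.\tag{4}$$

Other primal-dual methods obtain coordinate-wise parameters through an extrapolation adapted to the sampling [1, 6]. These analyses do not treat delays.

**Parallel-update literature.** The bound (3) comes from the ARock analysis [20], which was extended to unbounded delays in [14]. For pseudo-contractions in the Euclidean norm, Feyzmahdavian and Johansson [12] improved the delay factor to the order $1+\tau/n$. Carson and Ma [5] obtained a factor of similar shape for positive definite linear systems, with a read schedule independent of all sampled indices. These results do not cover (2) with indefinite $M$.

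Xu [23] analyzed an asynchronous primal-dual method for affine constraints, with near-linear speedup for $\tau=O(\sqrt n)$. Delay-free parameters are available for different algorithms, which use either consistent reads and a Euclidean averaged operator [22], or a coordination step on the whole variable [9]. For composite minimization, [7] also allows reads that depend on the block being updated. We keep the assumption of [19] that excludes such dependence.

### 1.2 Contributions of This Paper

Theorem 1 proves convergence of the unmodified algorithms of [19] for every $\eta,\gamma>0$, with an explicit step size and an $O(1/K)$ bound on the best expected squared residual. Theorem 2 shows that, for separable $h^*$, this step size is optimal up to an absolute constant.

The proof has two main ingredients.

1. **A Lyapunov function that does not need $M\succ0$.** We start from the quadratic form of $M$ plus the Bregman distance of $f$, a combination used in [11]. We add a regularized gap function, in the sense of Fukushima [13], for the dual variable alone. Delayed updates can leave $\operatorname{dom}h^*$, so the gap is evaluated at an auxiliary feasible sequence. Auxiliary sequences are a familiar device in asynchronous analysis [15].

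2. **A dimension-free bound on the updates missed by a read.** The missed set may depend on the entire past. The proof runs the barrier method of Batson, Spielman and Srivastava [4] backward in time. The idea of controlling the barrier resolvent in expectation comes from online row sampling [8].

## 2. Async-Parallel Primal-Dual Coordinate Updates

### 2.1 Notation

Write $x=(x_1,\dots,x_m)$ and $s=(s_1,\dots,s_p)$, where each coordinate may be a vector. Let $\mathcal S=\mathcal I-\mathcal T_{\rm CV}$. The zeros of $\mathcal S$ form the primal-dual solution set

$$Z^*=\{(x,s):\ -\nabla f(x)-A^\top s\in\partial g(x),\ \ Ax\in\partial h^*(s)\}.$$

For $P\succeq0$, put $\|x\|_P^2=\langle x,Px\rangle$. Fix a matrix $B\succeq0$ such that

$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac12\|d\|_B^2\quad\text{for all }x,d.\tag{5}$$

If $\nabla f$ is $\beta$-Lipschitz, then $B=\beta I$ is always allowed. Define

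$$H=I+\eta B+2\eta\gamma A^\top A,\qquad \ell=\max_i\|H_{i,i}\|,\qquad L=\|H\|,\qquad r=\eta\gamma\max_j\|A_{j,:}\|^2.$$

Since $H-I\succeq0$, we have $1\le\ell\le L\le1+m(\ell-1)$.

### 2.2 The Algorithms and Their Convergence

Both algorithms, as analyzed in [19, Appendix D], start from a given $z^0$ and take the form

$$z^{k+1}=z^k-\frac{\eta_k}{nq_{i_k}}\,\Pi_{i_k}\mathcal S\hat z^k.\tag{6}$$

Here $\hat z^k$ is the point read by the agent. The map $\Pi_i$ keeps $x_i$ (when $i\le m$), sets the other primal coordinates to zero, and multiplies each $s_j$ by a weight $\rho_{i,j}\ge0$. The weights satisfy $\sum_i\rho_{i,j}=1$, so $\sum_i\Pi_i=I$.

* **Algorithm 1 (single coordinates).** Here $n=m+p$, and $\rho_{i,j}=1$ exactly when $i=m+j$.
* **Algorithm 2 (overlapping blocks).** Here $n=m$ and the weights are arbitrary. As in [19], this algorithm is for separable $h^*$, that is, $h^*(s)=\sum_jh_j^*(s_j)$.

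**Assumption 1.** There is a filtration $(\mathcal F_k)$ for which $z^k$, $\hat z^k$ and $\eta_k$ are $\mathcal F_k$-measurable. The index $i_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$, with $\operatorname{Prob}(i_k=i)=q_i>0$. For each of the $m+p$ coordinates $l$,

$$\hat z_l^k=z_l^k-\sum_{d\in J_l(k)}(z_l^{d+1}-z_l^d),\qquad J_l(k)\subseteq\{d\ge0:\ k-\tau\le d<k\}.$$

This includes both read models in [19]. The sets $J_l(k)$ may be chosen by an adversary who knows the past.

Let $q=q_{\min}=\min_iq_i$ and $D=\sqrt{\tau q\ell L}+\tau qL$. Set

$$\Gamma=\begin{cases}\ell/2+7D,&\text{Case I: Algorithm 1, separable }h^*,\\ \ell/2+1/4+7D,&\text{Case II: Algorithm 2},\\ \ell+11r+12+14D,&\text{Case III: Algorithm 1, arbitrary }h^*.\end{cases}$$

The function $g$ need not be separable in any of the cases.

**Theorem 1.** *Let $\eta,\gamma>0$ be arbitrary, and let $(z^k)$ be generated by Algorithm 1 or 2. Suppose that:*

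*(i) $f,g,h^*$ are closed, proper and convex, $f$ is differentiable and satisfies (5), and $Z^*\ne\emptyset$;*

*(ii) Assumption 1 holds;*

*(iii) $0<\eta_{\min}\le\eta_k\le\lambda nq$, where $\lambda\le1$ and $\lambda\Gamma<1$.*

*Then $z^k$ converges almost surely to a random point of $Z^*$, and $\sum_k\mathbb E\|\mathcal S\hat z^k\|^2<\infty$. If $s^0\in\operatorname{dom}h^*$, then $(u^k,v^k)=\mathcal S\hat z^k$ satisfies*

$$\mathbb E\sum_{k\ge0}\eta_k\Big(\frac{\|u^k\|^2}{\eta}+\frac{\|v^k\|^2}{\gamma}\Big)\le\frac{2nV_0}{1-\lambda\Gamma}.\tag{7}$$

*Here $V_0$ is the initial value of the function (12). It does not depend on the delays, the sampling, or $(\eta_k)$.*

The proof is in Appendix C.

**Remark 1 (linear speedup).** With uniform sampling in Cases I and II,

$$\Gamma\le11(\ell+\tau L/n).\tag{8}$$

Take $\eta_k=1/(2\Gamma)$. By (7), the smallest expected squared residual among the first $K$ updates, in the norm used there, is $O\big((n\ell+\tau L)V_0/K\big)$. Delays up to $n\ell/L$ therefore change this bound only by a constant factor.

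### 2.3 Examples

**Example 1 (classical parameters).** Suppose $\eta(\beta/2+\gamma\|A\|^2)\le1$, and take $B=\beta I$. Then $L\le3$ and $r\le1$, so $\Gamma=O(1+\tau q)$ in all three cases. This replaces the denominator $\kappa+2\tau\sqrt{\kappa q}$ in (3), and it remains valid when $M$ is singular. Our numerical constants are not optimized. For small $\kappa$, the bound (3) can be the larger one, but only by an absolute factor.

**Example 2 (unit steps).** Let $\tau=0$ and sample uniformly. In Case I, the step $\eta_k=1$ is admissible when

$$\eta\big(\|B_{i,i}\|+2\gamma\|A_{:,i}\|^2\big)<1\quad\text{for all }i.$$

In Case II, it suffices to replace the right side by $1/2$. Thus, for separable $h^*$, the factor $2m_j-1$ in (4) can be replaced by a constant. For dense $A$ and $f=0$, this enlarges the range of $\eta\gamma$ by a factor of order $m$.

**Example 3 (normalized data with delays).** In Case I, let $f=0$, let every column block of $A$ have norm one, and sample uniformly. Choose $\eta\gamma=1/4$, so that $\ell=3/2$ and $L=1+\|A\|^2/2$. Then $\eta_k=1/2$ is admissible whenever $\tau\le n/(60L)$. The theorem of [19] requires $\eta\gamma<\|A\|^{-2}$, and $\|A\|^2$ can be as large as $m$.

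## 3. Optimality of the Step Size

The following examples use only deterministic, consistent reads. By *batch reads* we mean $\hat z^k=z^{(\tau+1)\lfloor k/(\tau+1)\rfloor}$.

**Theorem 2.** *Let $q_i=1/n$ and $\eta_k\equiv\lambda>0$.*

*(a) Let all coordinates be scalar, $f(x)=\frac12\|x\|_B^2$, $g=0$ and $h^*=0$. Suppose every diagonal entry of $H$ equals $\ell$. If $\lambda(\ell-1)>2$, then Algorithm 1 without delays is almost surely unbounded, for Lebesgue-almost every $z^0$.*

*(b) Fix either algorithm, the integers $m,p,\tau$, and numbers $1\le\ell_0\le L_0\le1+m(\ell_0-1)$. Suppose*

$$\lambda(\ell_0+\tau L_0/n)\ge150.$$

*Then there is a problem satisfying (i) of Theorem 1, with separable $g$ and $h^*$, $\ell\le\ell_0$ and $L\le L_0$, on which the iterates are almost surely unbounded for some $z^0$ and some reads with delay at most $\tau$.*

*(c) Let $f=g=0$ and $h^*=0$, and let $A$ be any matrix with $\eta\gamma\|A\|^2\ge1$. If $\lambda(\tau+1)\eta\gamma\|A\|^2>2n$, then with batch reads $\mathbb E\|\mathcal S\hat z^k\|^2\to\infty$ for some $z^0$.*

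The proof is in Appendix D.

By (8) and part (b), the largest step size that is safe for all separable problems with constants at most $\ell$ and $L$ lies between

$$\frac1{11(\ell+\tau L/n)}\quad\text{and}\quad\frac{150}{\ell+\tau L/n}.$$

Without delays the gap is much smaller. For each problem in (a) with $\ell\ge2$, the algorithm converges if $\lambda<2/\ell$ and diverges if $\lambda>2/(\ell-1)$. Part (c) shows that the delay term must involve $\|A\|^2$, and cannot use column norms alone.

## 4. Conclusions

The algorithms of [19] do not need a nonexpansive operator or a positive definite metric. For separable $h^*$, their step size is governed by a coordinate-wise constant and by a global constant weighted with the delay per epoch. Both terms are necessary. We have not determined the best numerical constants, or whether the row constant $r$ is needed in Case III.

## Appendix A. Some Standard Facts

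**(F1)** Let $\phi$ be closed, proper and convex. Then $\partial\phi$ is monotone, and $w=\mathbf{prox}_\phi(y)$ if and only if $y-w\in\partial\phi(w)$. Both $\mathbf{prox}_\phi$ and $2\mathbf{prox}_\phi-\mathcal I$ are nonexpansive. The Moreau envelope $\Psi(y)=\min_w\{\phi(w)+\frac12\|w-y\|^2\}$ is convex and differentiable, with $\nabla\Psi=\mathcal I-\mathbf{prox}_\phi$. See [3].

**(F2)** A convex differentiable $f$ satisfying (5) obeys

$$\langle\nabla f(x')-\nabla f(x),u\rangle\le\|x'-x\|_B\|u\|_B.$$

For $B=I$, this is contained in [16, Theorem 2.1.5]. In general, change variables by $(B+\varepsilon I)^{1/2}$ and let $\varepsilon\downarrow0$.

**(F3)** A supermartingale bounded below by an integrable random variable converges almost surely to a finite limit [17].

## Appendix B. A Bound on Arbitrary Subsets of Random Updates

**Lemma 1.** *Let $\mathcal G_1\subseteq\dots\subseteq\mathcal G_\tau$ be $\sigma$-algebras, and let $\mu,L>0$. Let $G_d$ be a random matrix and $c_d$ a square-integrable random vector, both $\mathcal G_d$-measurable. Suppose that $G_d$ is independent of $\mathcal G_{d-1}$ for $d\ge2$, that $\|G_d\|^2\le\mu$, and that $\mathbb E\,G_dG_d^\top\preceq LI$. Then*

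$$\mathbb E\max_{J\subseteq\{1,\dots,\tau\}}\Big\|\sum_{d\in J}G_dc_d\Big\|^2\le\big(\sqrt\mu+\sqrt{\tau L}\big)^2\sum_{d=1}^\tau\mathbb E\|c_d\|^2.$$

*Proof.* Fix $\sigma>0$ and set $R_{\tau+1}=I$. For $d=\tau,\dots,1$, define the positive definite matrices

$$X_d=(R_{d+1}^{-1}+\sigma I)^{-1},\qquad \Lambda_d=\tfrac L\sigma I+G_d^\top X_dG_d,\qquad R_d=X_d+\tfrac\sigma LX_dG_dG_d^\top X_d.$$

The Woodbury identity gives $R_d^{-1}=R_{d+1}^{-1}+\sigma I-G_d\Lambda_d^{-1}G_d^\top$. Summing over $d$ and using $R_1^{-1}\succ0$, we get

$$\sum_dG_d\Lambda_d^{-1}G_d^\top\preceq(1+\tau\sigma)I.$$

For a unit vector $w$, write $\langle w,G_dc_d\rangle=\langle\Lambda_d^{-1/2}G_d^\top w,\Lambda_d^{1/2}c_d\rangle$. Cauchy–Schwarz then shows that, for all $J$ simultaneously,

$$\Big\|\sum_{d\in J}G_dc_d\Big\|^2\le(1+\tau\sigma)\sum_{d=1}^\tau\langle c_d,\Lambda_dc_d\rangle.\tag{9}$$

The matrices $R_{d+1}$ and $X_d$ are functions of $G_{d+1},\dots,G_\tau$, so they are independent of $\mathcal G_d$. Hence

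$$\mathbb E(R_d\mid G_{d+1},\dots,G_\tau)\preceq X_d+\sigma X_d^2\preceq R_{d+1}.$$

To check the last inequality, let $\rho$ be an eigenvalue of $R_{d+1}$. The corresponding eigenvalue of $X_d$ is $\xi=\rho/(1+\sigma\rho)\le\rho$, and $\xi(1+\sigma\xi)\le\rho$.

By backward induction, $\mathbb EX_d\preceq\mathbb ER_{d+1}\preceq I$. Since $G_dc_d$ is independent of $X_d$,

$$\mathbb E\langle c_d,\Lambda_dc_d\rangle\le\tfrac L\sigma\mathbb E\|c_d\|^2+\mathbb E\|G_dc_d\|^2\le\big(\tfrac L\sigma+\mu\big)\mathbb E\|c_d\|^2.$$

Insert this into (9) and choose $\sigma=\sqrt{L/(\tau\mu)}$. ∎

## Appendix C. Proof of Convergence

### C.1 The Lyapunov Function

Use the variables $x/\sqrt\eta$ and $s/\sqrt\gamma$, and rescale the arguments of $f,g,h^*$ accordingly. This replaces $A$ by $\sqrt{\eta\gamma}A$ and $B$ by $\eta B$. It preserves (6), Assumption 1, $H$ and $r$. We may therefore assume $\eta=\gamma=1$.

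Write $\phi=h^*$, $\alpha_k=\eta_k/n$ and $\mathbb E_k=\mathbb E(\cdot\mid\mathcal F_k)$. Then

$$\alpha_k/q_i\le\lambda\le1,\qquad\mathbb E_k(z^{k+1}-z^k)=-\alpha_k(u^k,v^k).$$

Let $\chi=1$ in Case III and $\chi=0$ otherwise. Let $\ell_*=\ell$ in Case I and $\ell_*=\ell+\frac12$ otherwise. Condition (iii) implies $\lambda\ell_*<2$.

Put $\tilde s^k=\hat s^k-v^k=\mathbf{prox}_\phi(\hat s^k+A\hat x^k)$. Choose $t^0\in\operatorname{dom}\phi$, taking $t^0=s^0$ when possible. Define a sequence, used only in the analysis, by

$$t_j^{k+1}=t_j^k+\vartheta_j^k(\tilde s_j^k-t_j^k),\qquad\vartheta_j^k=\begin{cases}\alpha_k\rho_{i_k,j}/q_{i_k},&\chi=0,\\ \alpha_k,&\chi=1.\end{cases}\tag{10}$$

We have $\vartheta_j^k\in[0,1]$ and $\mathbb E_k\vartheta_j^k=\alpha_k$. Apply convexity to each $h_j^*$ if $\chi=0$, and to $\phi$ if $\chi=1$. This shows that $t^k\in\operatorname{dom}\phi$ and

$$\mathbb E_k\phi(t^{k+1})-\phi(t^k)\le\alpha_k\big(\phi(\tilde s^k)-\phi(t^k)\big).\tag{11}$$

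Let $\Psi$ be the Moreau envelope of $\phi$, and set $F(y,t)=\phi(t)+\frac12\|t-y\|^2-\Psi(y)$. For $z^*\in Z^*$, define

$$V(z,t)=\tfrac12\langle z-z^*,M(z-z^*)\rangle+f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle+2F(s+Ax,t),\tag{12}$$

and let $V_k=V(z^k,t^k)$.

Until the last step of the proof, we translate $z^*$ to the origin. That is, we replace $(z,t)$ by $(z-z^*,t-s^*)$, and replace $f,g,\phi$ by

$$f(x^*+\cdot)-f(x^*)-\langle\nabla f(x^*),\cdot\rangle,\qquad g(x^*+\cdot)+\langle\nabla f(x^*)+A^\top s^*,\cdot\rangle,\qquad\phi(s^*+\cdot)-\phi(s^*)-\langle Ax^*,\cdot\rangle.$$

The residuals and the values of $V$ are unchanged. Now $\nabla f(0)=0$, $0\in\partial g(0)$, $\phi\ge\phi(0)=0$, and

$$V(z,t)=\tfrac12\|x\|^2+\tfrac12\|s\|^2+\langle Ax,s\rangle+f(x)+2F(s+Ax,t).$$

For each fixed $k$, the random variables below are bounded. Indeed, $\mathcal S$ is Lipschitz, $0\le\phi(t^{k+1})\le\phi(t^k)+\phi(\tilde s^k)$, and $\phi(\tilde s^k)\le\Psi(\hat s^k+A\hat x^k)$.

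The first estimate replaces positive definiteness of $M$.

**Lemma 2.** *With $e=s-t$,*

$$V(z,t)+\tfrac12\|A^\top e\|^2\ge\tfrac12\|x+A^\top e\|^2+\tfrac12\|e\|^2+\tfrac14\|t\|^2.$$

*Proof.* Let $y=s+Ax$. Test the minimum defining $\Psi(y)$ at $t/2$, and use $\phi(t/2)\le\phi(t)$. This gives

$$2F(y,t)\ge\|t-y\|^2-\|t/2-y\|^2=\tfrac34\|t\|^2-\langle s+Ax,t\rangle.$$

Since $f\ge0$, it follows that $V\ge\frac12\|x\|^2+\langle Ax,e\rangle+\frac12\|e\|^2+\frac14\|t\|^2$. ∎

### C.2 The Fundamental Inequality

We suppress the index $k$ and write

$$y=s+Ax,\qquad\hat y=\hat s+A\hat x,\qquad(\delta_x,\delta_s)=\hat z-z,\qquad\delta_y=\delta_s+A\delta_x,$$
$$e=s-t,\qquad b=\hat s-t=\delta_s+e.$$

In particular, $t-\tilde s=v-b$. The symbol $\Delta$ denotes the change from step $k$ to step $k+1$. By (6) and (10),

$$\Delta e_j=-\vartheta_jb_j\quad(\chi=0),\qquad\Delta e=-\alpha b+(\Delta s-\mathbb E_k\Delta s)\quad(\chi=1).\tag{13}$$

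**Lemma 3 (fundamental inequality).** *We have*

$$\mathbb E_kV_{k+1}\le V_k-\alpha_k\Big(1-\frac{\lambda\ell_*}2\Big)\|\mathcal S\hat z^k\|^2+\alpha_kE_k,$$

*where*

$$\begin{aligned}E_k={}&\|\delta_x\|_H\|u\|_H+\|\delta_s\|\|Au\|+2\|A^\top e\|\|u\|+(\|\delta_y\|+2\|b\|)\|v\|\\&+\sqrt2\,\|b\|\|u\|+\|\delta_y\|^2+\chi\lambda\|v\|^2.\end{aligned}$$

*Proof.* Let $\bar s=\mathbf{prox}_\phi(y)$. Expand the quadratic terms of $V$, apply (5), and use $\Psi(y+\Delta y)\ge\Psi(y)+\langle y-\bar s,\Delta y\rangle$. Since $\Delta y-\Delta t=A\Delta x+\Delta e$, we obtain $V_{k+1}-V_k\le P_1+2P_2+Q$, where

$$\begin{aligned}P_1&=\langle x+A^\top s+\nabla f(x),\Delta x\rangle+\langle y,\Delta s\rangle,\\ P_2&=\phi(t+\Delta t)-\phi(t)+\langle t-y,\Delta t\rangle+\langle\bar s-t,\Delta y\rangle,\\ Q&=\tfrac12\|\Delta x\|_H^2+\tfrac12\|\Delta s\|^2+\langle A\Delta x,\Delta s+2\Delta e\rangle+\|\Delta e\|^2.\end{aligned}$$

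*The term $P_1$.* By (2),

$$v+A\hat x\in\partial\phi(\hat s-v),\qquad u-\nabla f(\hat x)-A^\top(\hat s-2v)\in\partial g(\hat x-u).$$

Apply monotonicity against $0\in\partial\phi(0)$ and $0\in\partial g(0)$, and add the two inequalities. Since $\langle\nabla f(\hat x),\hat x\rangle\ge0$, this gives

$$\langle\hat x+A^\top\hat s+\nabla f(\hat x),u\rangle+\langle\hat y,v\rangle\ge\|u\|^2+\|v\|^2+2\langle v,Au\rangle.$$

Consequently,

$$\begin{aligned}\alpha^{-1}\mathbb E_kP_1\le{}&-\|u\|^2-\|v\|^2-2\langle v,Au\rangle\\&+\langle\delta_x+\nabla f(\hat x)-\nabla f(x),u\rangle+\langle\delta_s,Au\rangle+\langle\delta_y,v\rangle.\end{aligned}\tag{14}$$

*The term $P_2$.* From (11) and $\hat y-\tilde s\in\partial\phi(\tilde s)$,

$$\begin{aligned}\mathbb E_k\big[\phi(t+\Delta t)-\phi(t)+\langle t-y,\Delta t\rangle\big]&\le\alpha\langle\hat y-\tilde s+t-y,\tilde s-t\rangle\\&=-\alpha\langle\delta_y+v-b,v-b\rangle.\end{aligned}$$

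By (F1), we can write $2(\tilde s-\bar s)=\delta_y+\omega$ with $\|\omega\|\le\|\delta_y\|$. Also, $\mathbb E_k\Delta y=-\alpha(v+Au)$. Hence

$$2\alpha^{-1}\mathbb E_kP_2\le-2\langle\delta_y+v-b,v-b\rangle+\langle\delta_y+\omega+2(v-b),v+Au\rangle.\tag{15}$$

When (14) and (15) are added, the term $2\langle v,Au\rangle$ cancels. This cancellation is why no restriction on $\|A\|$ is needed. The sum is

$$\begin{aligned}\alpha^{-1}\mathbb E_k(P_1+2P_2)\le{}&-\|u\|^2-\|v\|^2+\langle\delta_x+\nabla f(\hat x)-\nabla f(x),u\rangle\\&+\langle A\delta_x+\omega-2e,Au\rangle+\langle\omega+2b,v\rangle+2\langle b,\delta_y-b\rangle.\end{aligned}\tag{16}$$

*The term $Q$.* Put $a=\sqrt{(\ell-1)/2}$, so that $\|A_{:,i}\|\le a$ for every $i$. Each update changes at most one primal coordinate, and $\sum_i\rho_{i,j}^2\le1$. Together with (13), this gives

$$\mathbb E_k\|\Delta x\|_H^2\le\alpha\lambda\ell\|u\|^2,\qquad\mathbb E_k\|A\Delta x\|^2\le\alpha\lambda a^2\|u\|^2,$$
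$$\mathbb E_k\|\Delta s\|^2\le\alpha\lambda\|v\|^2,\qquad\mathbb E_k\|\Delta e\|^2\le\alpha\lambda(\|b\|^2+\chi\|v\|^2).$$

In Case I, the cross term of $Q$ vanishes, because an update changes either $x$ or $(s,t)$. In Cases II and III,

$$\mathbb E_k\langle A\Delta x,\Delta s+2\Delta e\rangle\le\alpha\lambda a\|u\|(\|v\|+2\|b\|).\tag{17}$$

In Case II, this follows from Cauchy–Schwarz. In Case III, $\langle A\Delta x,\Delta s\rangle=0$, so the left side equals $-2\alpha^2\langle Au,v-b\rangle$. Then (17) follows from $\|A\|\le a\sqrt m$ and $2\alpha\sqrt m\le2\lambda\sqrt m/(m+1)\le\lambda$.

Next, $a\|u\|\|v\|\le\frac14\|u\|^2+\frac{\ell-1}2\|v\|^2$. Moreover $2\lambda a\le\sqrt2$, because $2\lambda^2a^2=\lambda^2(\ell-1)\le2\lambda-\lambda^2\le1$. In all three cases, therefore,

$$\alpha^{-1}\mathbb E_kQ\le\tfrac{\lambda\ell_*}2(\|u\|^2+\|v\|^2)+\sqrt2\,\|b\|\|u\|+\|b\|^2+\chi\lambda\|v\|^2.\tag{18}$$

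Add (16) and (18). Use $2\langle b,\delta_y\rangle-\|b\|^2\le\|\delta_y\|^2$ and $\|\omega\|\le\|\delta_y\|\le\|\delta_s\|+\|A\delta_x\|$. Finally, apply (F2) and

$$\|\delta_x\|\|u\|+\|\delta_x\|_B\|u\|_B+2\|A\delta_x\|\|Au\|\le\|\delta_x\|_H\|u\|_H.$$

This gives the stated inequality. ∎

### C.3 Bounding the Errors

Fix $K\ge1$. For a random sequence $w$, define the seminorm

$$[\![w]\!]=\Big(\mathbb E\sum_{k<K}\alpha_k\|w^k\|^2\Big)^{1/2}.$$

Put $U=[\![u]\!]$, $W=[\![v]\!]$ and $\epsilon=\lambda D$. Condition (iii) gives $\epsilon<1/7$.

**Lemma 4.** *We have*

$$[\![H^{1/2}\delta_x]\!]\le\epsilon U/\sqrt L,\qquad[\![\delta_s]\!]\le\epsilon W/\sqrt L,\tag{19}$$

$$\mathbb E\|e^K\|^2+[\![e]\!]^2\le\|e^0\|^2+[\![\delta_s]\!]^2+\chi\lambda W^2,\tag{20}$$

$$\mathbb E\|A^\top e^K\|^2+[\![A^\top e]\!]^2\le\|A\|^2\big(\|e^0\|^2+[\![\delta_s]\!]^2\big)+\chi\lambda rW^2.\tag{21}$$

*Proof.* For $\tau=0$, (19) is trivial, so let $\tau\ge1$. Let $\Pi_i^x$ be the primal part of $\Pi_i$. Since an update changes at most one primal coordinate, $H^{1/2}\delta_x^k$ is a subset sum of the vectors $G_dc_d$, $\max(0,k-\tau)\le d<k$, where

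$$G_d=H^{1/2}\Pi_{i_d}^x/\sqrt{q_{i_d}},\qquad c_d=\alpha_d\Pi_{i_d}^xu^d/\sqrt{q_{i_d}}.$$

These satisfy $\|G_d\|^2\le\ell/q$, $\mathbb E\,G_dG_d^\top=H$, and $\mathbb E\|c_d\|^2=\mathbb E\,\alpha_d^2\|u^d\|^2$. Apply Lemma 1 with $\mathcal G_d=\mathcal F_{d+1}$ and sum over $k$. Each $d$ occurs for at most $\tau$ values of $k$, and every $\alpha_k$ is at most $\lambda q$. Thus

$$[\![H^{1/2}\delta_x]\!]^2\le\tau(\lambda q)^2\big(\sqrt{\ell/q}+\sqrt{\tau L}\big)^2U^2=\epsilon^2U^2/L.$$

For each dual coordinate $j$, repeat the argument with $G_d=\sqrt{\rho_{i_d,j}/q_{i_d}}\,I$ and $c_d=\alpha_dG_dv_j^d$. Here $\|G_d\|^2\le1/q\le\ell/q$ and $\mathbb E\,G_dG_d^\top=I\preceq LI$. Summing over $j$ completes the proof of (19).

If $\chi=0$, then (13) reads $e_j^{k+1}=(1-\vartheta_j)e_j-\vartheta_j(\delta_s)_j$. By convexity,

$$\mathbb E_k\|e^{k+1}\|^2\le(1-\alpha)\|e\|^2+\alpha\|\delta_s\|^2.$$

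Summing gives (20), and multiplying by $\|A\|^2$ gives (21).

If $\chi=1$, then $e^{k+1}=(1-\alpha)e-\alpha\delta_s+(\Delta s-\mathbb E_k\Delta s)$. For $P=I$ or $P=A^\top$, it follows that

$$\mathbb E_k\|Pe^{k+1}\|^2\le(1-\alpha)\|Pe\|^2+\alpha\|P\delta_s\|^2+\mathbb E_k\|P\Delta s\|^2.$$

The last term is at most $\alpha\lambda\|v\|^2$ or $\alpha\lambda r\|v\|^2$, respectively. Summing gives (20) and (21). ∎

### C.4 Proof of Theorem 1

*Step 1: the residuals are square summable.* Let $R^2=U^2+W^2$, and suppose first that $e^0=0$. Use Lemma 4 together with $L\ge1$, $\|A\|^2\le L/2$ and $2A^\top A\preceq H$. This gives

$$[\![\delta_y]\!]\le\epsilon(W+U/\sqrt2),\qquad[\![b]\!]\le(2\epsilon+\chi\sqrt\lambda)W,$$
$$[\![A^\top e]\!]\le(\epsilon/\sqrt2+\chi\sqrt{\lambda r})W,\qquad\mathbb E\|A^\top e^K\|^2\le(\epsilon^2/2+\chi\lambda r)W^2.$$

Applying Cauchy–Schwarz to each term of $E_k$, we obtain

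$$\begin{aligned}\mathbb E\sum_{k<K}\alpha_kE_k+\tfrac12\mathbb E\|A^\top e^K\|^2\le{}&\epsilon(U^2+4\sqrt2\,UW+5W^2)+\tfrac74\epsilon^2R^2\\&+\chi\Big[\sqrt\lambda\big((2\sqrt r+\sqrt2)UW+2W^2\big)+\lambda\big(1+\tfrac r2\big)W^2\Big].\end{aligned}\tag{22}$$

The first quadratic form has largest eigenvalue $3+2\sqrt3$. Since $\epsilon<1/7$, the first line on the right is at most $7\epsilon R^2$. With $\nu=\lambda(1+r)$, the bracket is at most

$$\big(\sqrt\lambda(\sqrt r+2+1/\sqrt2)+\nu\big)R^2\le(3\sqrt\nu+\nu)R^2\le\big(\tfrac12+\tfrac{11}2\nu\big)R^2.$$

For general $e^0$, the same calculation adds $C(\|e^0\|R+\|e^0\|^2)$ to the right side of (22), where $C$ depends only on $\|A\|$.

Now sum Lemma 3 over $k<K$ and apply Lemma 2:

$$0\le\mathbb EV_K+\tfrac12\mathbb E\|A^\top e^K\|^2\le V_0-cR^2+C(\|e^0\|R+\|e^0\|^2),$$

where

$$c=1-\tfrac{\lambda\ell_*}2-7\epsilon-\chi\big(\tfrac12+\tfrac{11}2\nu\big)\ge\tfrac12(1-\lambda\Gamma)>0.$$

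Hence $R$ is bounded uniformly in $K$. If $e^0=0$, then $R^2\le V_0/c$, which gives (7) after the scaling is undone.

Since $\alpha_k\ge\eta_{\min}/n$, Lemma 4 and (22) now imply

$$\mathbb E\sum_k\big(\|\mathcal S\hat z^k\|^2+\|\hat z^k-z^k\|^2+\|e^k\|^2+\alpha_kE_k\big)<\infty.\tag{23}$$

*Step 2: the iterates are bounded and their cluster points are solutions.* By Lemma 3, $V_k-\sum_{d<k}\alpha_dE_d$ is a supermartingale. By Lemma 2, it is bounded below by $-\sum_d(\frac12\|A^\top e^d\|^2+\alpha_dE_d)$, which is integrable by (23). Thus $V_k$ converges almost surely, by (F3).

Since $e^k\to0$ almost surely, Lemma 2 shows that $(z^k)$ is almost surely bounded. By (23) and the continuity of $\mathcal S$, all its cluster points lie in $Z^*$.

*Step 3: the cluster point is unique.* We adapt Opial's argument [18] to the indefinite matrix $M$. Undo the translation, and note that the sequence $t^k$ does not depend on $z^*$.

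Put $\zeta(z)=Mz+(\nabla f(x),0)$. For $z',z''\in Z^*$, the two corresponding functions (12) differ by $\langle\zeta(z')-\zeta(z''),z\rangle$ plus a constant. By Step 2,

$$\langle\zeta(z')-\zeta(z''),z^k\rangle\quad\text{converges almost surely.}$$

Finitely many of the vectors $\zeta(z')-\zeta(z'')$ span all the others. So this convergence holds for all pairs simultaneously, outside one null set.

Fix an outcome outside the null sets above, and let $z',z''$ be cluster points of $(z^k)$. Passing to the limit along the two subsequences gives

$$\begin{aligned}0&=\langle\zeta(z')-\zeta(z''),z'-z''\rangle\\&=\|z'-z''\|^2+2\langle A(x'-x''),s'-s''\rangle+\langle\nabla f(x')-\nabla f(x''),x'-x''\rangle.\end{aligned}$$

The last term is nonnegative by convexity. The middle term is nonnegative because $Ax'\in\partial h^*(s')$ and $Ax''\in\partial h^*(s'')$. Hence $z'=z''$, and $z^k$ converges to a point of $Z^*$. ∎

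## Appendix D. Proof of Theorem 2

We rescale to $\eta=\gamma=1$ as in §C.1.

**(a)** The residual is linear:

$$\mathcal S=\begin{bmatrix}B+2A^\top A&A^\top\\-A&0\end{bmatrix}.$$

The update matrix $I-\lambda\Pi_i\mathcal S$ has determinant $1-\lambda(\ell-1)$ for a primal index, and determinant $1$ for a dual index. Write $z^k=P_kz^0$. Almost surely, primal indices occur infinitely often, so $|\det P_k|\to\infty$. On this event, the initial points with a bounded orbit form a proper subspace, which has measure zero. Fubini's theorem gives the claim.

**(b)** Take $A=0$ and $h^*=0$. We use model problems with parameters $c>0$ and $w\in\{1,\dots,m\}$, for which

$$(\mathcal Sz)_i=c\,\Sigma\quad(i\le w),\qquad\Sigma=x_1+\dots+x_w.$$

There are two families.

* If $\ell_0>1$, let $c_0=\ell_0-1$ and $w=\lfloor(L_0-1)/c_0\rfloor$. For $0<c\le c_0$, take $f=\frac c2\Sigma^2$, $B=\nabla^2f$ and $g=0$. Then $\ell=1+c\le\ell_0$ and $L=1+cw\le L_0$. Also, $c_0w\ge(L_0-1)/2$.
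* Let $c_0=w=1$, $f=0$ and $B=0$. Take $g(x)=\frac{c}{2(1-c)}x_1^2$ for $0<c<1$, and the indicator of $\{x_1=0\}$ for $c=1$. Then $\ell=L=1$.

Consider the quantity $c_0(1+w\tau/n)$. Twice its value for the first family (taken as zero if $\ell_0=1$), plus its value for the second, is at least $\ell_0+\tau L_0/n$. One of the families therefore satisfies

$$\lambda c_0(1+\mu)\ge50,\qquad\mu=w(\tau+1)/n.$$

Use that family, and start with $\Sigma\ne0$.

If $\lambda c_0>2$, take $c=c_0$ and no delays. Each selection of an index $i\le w$ multiplies $\Sigma$ by $1-\lambda c_0$, so $|\Sigma|\to\infty$ almost surely.

Otherwise, $\lambda c_0\le2$ and $\lambda c_0\mu\ge48$. Let $j$ be the least element of $\{\frac12,\frac32,\dots\}$ with $j\ge1/(\lambda c_0)$. Then $j\le3/(\lambda c_0)$, so $\mu\ge16j$. Take $c=1/(\lambda j)\le c_0$ and batch reads.

Each batch multiplies $\Sigma$ by an independent copy of $1-X/j$, where $X\sim\operatorname{Binomial}(\tau+1,w/n)$ has mean $\mu$. Because $j$ is a half-integer, $|1-X/j|\ge1/(2j)$ always holds. When $X\ge\mu/2$, we have $|1-X/j|\ge7$. By Chebyshev's inequality,

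$$\operatorname{Prob}(X<\mu/2)\le\frac4\mu\le\frac1{4j}\le\frac12.$$

Therefore

$$\mathbb E\log|1-X/j|\ge\frac{\log7}2-\frac{\log(2j)}{4j}>0.$$

By the strong law of large numbers, $|\Sigma|\to\infty$ almost surely along the ends of the batches.

**(c)** Let $a=\|A\|\ge1$. On the span of a top pair of singular vectors of $A$, the operator $\mathcal S$ acts as

$$\begin{bmatrix}2a^2&a\\-a&0\end{bmatrix}.$$

This matrix has the real eigenvalue $\sigma=a^2+a\sqrt{a^2-1}\ge a^2$. Take $z^0$ to be a corresponding eigenvector. Each batch multiplies $\mathbb Ez^k$ by $1-\lambda(\tau+1)\sigma/n$, which is less than $-1$. Hence $\mathbb E\|\mathcal S\hat z^k\|^2\ge\|\mathcal S\,\mathbb E\hat z^k\|^2\to\infty$. ∎
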